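\documentclass[10pt, letterpaper, oneside, reqno]{amsart}
\usepackage{amssymb, amsthm, amsmath}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[Exact Wasserstein Robust Fair Classification]{Exact Wasserstein Robust Classification with Fairness Constraints: The Radius Sets the Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Nguyen and Hanasusanto train a linear classifier under a type-$\infty$ Wasserstein robust equal opportunity constraint by writing a conservative approximation of the problem as a mixed binary program. We solve the original problem exactly and determine the leading term in the exponent of its complexity. Consider $N$ independent samples from an arbitrary distribution in fixed dimension $d$. Let $R$ be the largest feature norm, let $\rho>0$ be the Wasserstein radius, and put $K=\min\{N,\lceil 1+R/\rho\rceil\}$. For every $\delta>0$, we find an optimal classifier with high probability in time $O(N^{2+\delta}(NK)^{(d-1)/2})$. For bounded $R/\rho$, this lowers the exponent $d+1$ of enumeration to $(d+3)/2+\delta$. The method extends to other group fairness criteria and to uncertain labels and sensitive attributes. Under the randomized Strong Exponential Time Hypothesis, the power $d/2$ of $NK$ is asymptotically optimal as $d$ grows, over the whole range of radii.
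\end{abstract}
\maketitle

\section{Introduction}

Classifiers that screen job candidates or loan applicants are often required to treat demographic groups alike. A common requirement is equal opportunity, which asks for equal true positive rates \cite{HPS}. It can be pursued by altering the data, by correcting a trained classifier, or by constraining the training problem. In the last approach, convex surrogates \cite{Don,Tas} are fast to optimize, but they replace the error rate and the unfairness by other quantities. Mixed binary models \cite{Nem,YX} work with the counts of errors themselves, at a much higher computational cost.

Wang, Nguyen and Hanasusanto \cite{WNH} require the constraint to hold for every distribution in a type-$\infty$ Wasserstein ball around the empirical distribution. Because the feasible set is not closed, they pass to a conservative model with a parameter $\eps>0$. Their main theorem \cite[Theorem 3.5]{WNH} expresses this model as a conic program with big-M constraints and up to $3N$ binary variables. It gives no bound on the solution time, and the authors report that growth in $N$ is the main obstacle to using it.

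For fixed dimension $d$, one can instead enumerate the cells of a hyperplane arrangement, which takes time of order $N^{d+1}$. Even without robustness or fairness, the best published exact algorithms that we know take time $O(N^d)$ \cite{DEM}; see also \cite{HL}. Munteanu, Omlor and Phillips \cite{MOP} show that this is essentially optimal for worst-case data under the affine degeneracy conjecture. Matheny and Phillips \cite{MP} reach additive error $N^{-1/2}$ in time roughly $N^{d/2}$, but this does not identify an optimal classifier.

The model of \cite{WNH} assumes that the samples are drawn independently from one distribution. We show that this assumption alone allows a much faster exact algorithm. The reason is related to the isolation of optimal solutions by random weights \cite{BV,MVV}, to its multiobjective versions \cite{RT}, and to the counting of near-optimal cells in Brownian optimization \cite{GVM}. The fairness constraint creates two difficulties. First, the problem depends on five counts, and the near-optimal classifiers need not be close to each other. Second, each positive sample enters two counts that move in opposite directions. We overcome the first difficulty by a covering theorem. The second has a cost that depends on the radius, and we prove that this cost is unavoidable.

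\medskip
\noindent\textbf{Contributions.} Our results are the following.
\begin{itemize}
\item \textbf{Exact training:} We solve the original robust problem in time $O(N^{2+\delta}(NK)^{(d-1)/2})$, for every data-generating distribution and every fairness tolerance (Theorem~\ref{thm:main}). An elementary first step also removes $\eps$ and the big-M constant from the reformulation of \cite{WNH}.
\item \textbf{General criteria and ground metrics:} The bound persists, up to an additive polynomial whose degree is independent of $d$, for other group fairness criteria and for uncertain labels and sensitive attributes (Theorem~\ref{thm:general}).
\item \textbf{Matching lower bound:} For $K$ of order $N^\alpha$ with $0\le\alpha\le1$, the optimal exponent of $N$ is $(1+\alpha)d/2+o(d)$, assuming the randomized Strong Exponential Time Hypothesis (Theorem~\ref{thm:lower}). In particular, for very small positive radii, independent samples are essentially as hard as worst-case data.
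\end{itemize}

Section~\ref{sec:prob} states the problem and reduces it to counts. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:cover} proves the covering theorem behind it. Section~\ref{sec:general} treats general ground metrics, and Section~\ref{sec:lower} proves the lower bound.

\medskip
\noindent\textbf{Notations.} We write $\|\cdot\|_*$ for the dual norm, $\triangle$ for symmetric difference, $e_j$ for coordinate vectors, and $\ell=\lceil\log_2N\rceil$. A probability is \emph{negligible} if it is $O(N^{-q})$ for every constant $q$. Implicit constants may depend on $d$, on the norm and on other parameters declared fixed. They never depend on the data, their distribution, $\rho$ or $\eta$.

\section{Robust Fair Linear Classifiers and Their Counts}\label{sec:prob}

Let $\hat\PP$ be the empirical distribution of $N$ samples $(\hat x_i,\hat a_i,\hat y_i)\in\R^d\times\{0,1\}\times\{-1,1\}$. For $a\in\{0,1\}$, let $\mc I_a$ index the samples with attribute $a$ and label $1$, and let $N_a=|\mc I_a|$. The problem is posed when $N_0,N_1\ge1$. Let $\mc I_2$ index the samples with label $-1$. The classifier $\theta=(w,b)$ predicts $\mc C(x)=1$ exactly when $w^\top x+b\ge0$.

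Let $\mathbb B(\hat\PP)$ be the type-$\infty$ Wasserstein ball of radius $\rho>0$, where moving a feature costs $\|x-x'\|$ and changing an attribute or label has infinite cost. Its members are obtained by spreading the mass of each $\hat x_i$ over the closed ball of radius $\rho$ around it. For a tolerance $\eta\ge0$, the problem of \cite{WNH} is
\begin{equation}\label{eq:dro}
\begin{array}{cl}
\displaystyle\min_{w,b}&\displaystyle\sup_{\QQ\in\mathbb B(\hat\PP)}\QQ\big(Y(w^\top X+b)\le0\big)\\
\mathrm{s.t.}&\displaystyle\sup_{\QQ\in\mathbb B(\hat\PP)}\big|\QQ(\mc C(X)=1\mid A=1,Y=1)-\QQ(\mc C(X)=1\mid A=0,Y=1)\big|\le\eta .
\end{array}
\end{equation}

Put $R=\max_i\|\hat x_i\|$ and $\Omega=\{(w,b):\|w\|_*<1,\ |b|<R+2\rho\}$. Define open halfspaces and counts by
\[
H_i^\pm=\{(w,b):\pm(w^\top\hat x_i+b)>\rho\},\qquad c_g^\pm(\theta)=|\{i\in\mc I_g:\theta\in H_i^\pm\}|.
\]
We use the vector $c=(c_0^+,c_1^+,c_0^-,c_1^-,c_2^-)$ and call its five coordinates \emph{colors}. Each halfspace has the color of the coordinate it contributes to. For $c\in\Z^5$, let $J(c)=N-c_0^+-c_1^+-c_2^-$ if
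\begin{equation}\label{eq:V}
V_a:=1-\frac{c_a^+}{N_a}-\frac{c_{1-a}^-}{N_{1-a}}\le\eta\qquad\text{for }a=0,1,
\end{equation}
and let $J(c)=\infty$ otherwise. The function $J$ is nonincreasing in every coordinate.

\begin{proposition}[Reduction to counts]\label{prop:count}
If $\|w\|_*\le1$ and $J(c(\theta))<\infty$, then $\theta$ is feasible in \eqref{eq:dro} with objective value at most $J(c(\theta))/N$. The optimal value of \eqref{eq:dro} equals $\min_{\theta\in\Omega}J(c(\theta))/N$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
The samples can be moved separately, as in the proof of \cite[Theorem 3.5]{WNH}. Hence the objective is the fraction of samples with $\hat y_i(w^\top\hat x_i+b)\le\rho\|w\|_*$, and the constraint reads
\[
1-\frac{|\{i\in\mc I_a:w^\top\hat x_i+b\ge\rho\|w\|_*\}|}{N_a}-\frac{|\{i\in\mc I_{1-a}:w^\top\hat x_i+b<-\rho\|w\|_*\}|}{N_{1-a}}\le\eta\qquad\text{for }a=0,1.
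\]
This gives the first claim.

An optimal solution exists because $(0,1)$ is feasible and the objective takes finitely many values. Increase its offset slightly. All inequalities $w^\top\hat x_i+b<-\rho\|w\|_*$ survive, and all inequalities $w^\top\hat x_i+b\ge\rho\|w\|_*$ become strict. Now divide $(w,b)$ by a number slightly larger than $\|w\|_*$. The result has $\|w\|_*<1$ and lies in the corresponding halfspaces $H_i^\pm$. Clipping $b$ to $[-R-3\rho/2,R+3\rho/2]$ changes no count and gives the required point of $\Omega$.
\end{proof}

This already yields an exact version of \cite[Theorem 3.5]{WNH}. The conic on/off constraints below follow Lubin, Vielma and Zadik \cite{LVZ}.

\begin{corollary}[Exact reformulation]\label{cor:mip}
Problem \eqref{eq:dro} has the same optimal value as the mixed binary conic program
\[
\begin{array}{cll}
\min&\frac1N\sum_{i}t_i\\
\mathrm{s.t.}&t_i,\lambda_i\in\{0,1\},\quad s_i,s_i'\in\R,\quad u\ge0,\quad (w,b)\in\R^{d+1},\\
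&\hat y_i(w^\top\hat x_i+b)-\rho\|w\|_*\ge1-s_i,\quad s_i^2\le ut_i&\forall i\in[N],\\
&-(w^\top\hat x_i+b)-\rho\|w\|_*\ge1-s_i',\quad (s_i')^2\le u\lambda_i&\forall i\in\mc I_0\cup\mc I_1,\\
&\frac1{N_a}\sum_{i\in\mc I_a}t_i+\frac1{N_{1-a}}\sum_{i\in\mc I_{1-a}}\lambda_i\le1+\eta&\forall a\in\{0,1\},
\end{array}
\]
and every optimal $(w,b)$ of this program solves \eqref{eq:dro}.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:mip}]
A zero binary variable forces a positive margin. By the formulas in the preceding proof, a feasible point therefore gives a feasible classifier with no larger objective. Conversely, scale a minimizer of $J(c(\cdot))$ on $\Omega$ until all its positive margins are at least $1$. Set the corresponding binary and slack variables to zero, set the other binary variables to one, and take the other slacks and $u$ large.
\end{proof}

Scaling until the positive margins are at least $\eps$ shows likewise that a minimizer of $J(c(\cdot))$ solves the conservative model of \cite{WNH} for every $\eps>0$. The algorithm of the next section thus solves that model too.

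\section{Exact Training on Independent Samples}\label{sec:alg}

Fix $d$ and a semialgebraic norm, such as the $1$-, $2$- or $\infty$-norm. Time is counted in real arithmetic operations, including the solution of polynomial equations of bounded degree. We now state the main result.

\begin{theorem}[Exact training]\label{thm:main}
Fix $\delta>0$ and let $K=\min\{N,\lceil1+R/\rho\rceil\}$. There is a randomized algorithm that, on every input, returns a feasible solution of \eqref{eq:dro} in time
\[
O\big(N^{2+\delta}(NK)^{(d-1)/2}\big).
\]
For every $\rho>0$, every $\eta\ge0$ and every distribution $\PP^\star$, if the samples are drawn independently from $\PP^\star$, then the probability that the solution is not optimal is negligible.
\end{theorem}

The algorithm does not know $\PP^\star$, which may have atoms and may vary with $N$. For bounded features and a radius of order $(\log N/N)^{1/d}$, the order used in the finite-sample guarantee of \cite[Appendix B]{WNH}, the time is $O(N^{d/2+2})$. All recursions below have bounded depth, so on rational data the bit complexity is larger only by a polynomial in $\log N$ and the bit length of the entries.

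The proof uses three auxiliary results. The first is the main new ingredient and is proved in Section~\ref{sec:cover}. A set $\mc U\subseteq\Z^k$ is \emph{upward closed} if $z\in\mc U$ and $z'\ge z$ imply $z'\in\mc U$.

\begin{theorem}[Covering]\label{thm:cover}
Fix $k\ge1$ and $C_0,\zeta>0$. Let $\Gamma_1,\dots,\Gamma_k$ be disjoint finite sets, and let $\omega$ be a uniformly random subset of their union. Suppose that the following do not depend on $\omega$:
\begin{itemize}
\item an index set $\mc F$ with $|\mc F|\le N^{C_0}$, and sets $S_j(\theta)\subseteq\Gamma_j$ for $\theta\in\mc F$ and $j\in[k]$;
\item an upward closed set $\mc U\subseteq\Z^k$;
\item a nonempty set $\mc J\subseteq[k]$, numbers $E_j$, and $r\in\Z^k$ with $N^\zeta\le r_j\le N^{-\zeta}\sqrt{E_j}$ for $j\in\mc J$ and $r_j=0$ otherwise.
\end{itemize}
Put $z_j(\theta)=|\omega\cap S_j(\theta)|$. Except with negligible probability, the following holds. If no $\theta\in\mc F$ has $z(\theta)\in\mc U$, then $\{\theta:z(\theta)+r\in\mc U\}$ is a union of fewer than $N^\zeta$ sets, each of which has, for some $j\in\mc J$, diameter at most $E_j$ in the distance $|S_j(\theta)\triangle S_j(\theta')|$.
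\end{theorem}

The other two results are geometric and are proved in Appendix~\ref{app:aux}. Put $m=d+1$, fix a small $\xi\in(0,1/4)$, and let $B=\lceil N^\xi\rceil$. In exponents, $O(\xi)$ denotes at most $\xi$ times a constant that depends only on $d$ and the number of colors. A hyperplane \emph{crosses} a simplex if it meets its interior.

\begin{lemma}[Partition]\label{lem:cut}
Consider a simplex and a multiset of $O(N)$ colored halfspaces in $\R^m$, and let $1\le K\le N$. In time $N^{1+O(\xi)}K^{m-1}$, and with negligible failure probability, the simplex can be divided into at most $N^{O(\xi)}K^m$ simplices, each crossed by fewer than $N/K$ of the boundary hyperplanes. For each simplex one also obtains the list of crossing hyperplanes and the number of halfspaces of each color that contain its interior.
\end{lemma}

\begin{lemma}[Shallow cells]\label{lem:shallow}
Consider at most $n$ open halfspaces in $\R^m$ with a fixed number of colors, at most $n_j$ of them of color $j$. Let $\theta^\circ$ be an interior point of a simplex $\Sigma$. Call a cell of the arrangement inside $\Sigma$ \emph{shallow} if, for every $j$, it differs from $\theta^\circ$ in its membership of at most $k_j$ halfspaces of color $j$. If $n,W\ge1$ and $n_j(k_j+1)\le W$ for all $j$, then a list of $O(W^{m/2})$ membership patterns that includes those of all shallow cells can be produced in time $O(nW^{m/2})$.
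\end{lemma}

We also use that, given $O(n)$ strict linear inequalities, one can find a point of $\Omega$ satisfying them, or decide that none exists, in time $O(n)$. Indeed, maximizing the common slack is a convex problem of LP type in fixed dimension \cite{CM}.

\subsection{The algorithm}

Order $\Z^5$ totally by declaring $c\succ c'$ if $J(c)<J(c')$, or if $J(c)=J(c')$ and $c$ is lexicographically larger. Then $c\ge c'$ and $c\ne c'$ imply $c\succ c'$.

Divide the bounding box of $\Omega$ by a uniform grid with $CK$ intervals per coordinate. For a large enough constant $C$, the following holds when $K<N$:
\begin{equation}\label{eq:grid}
\text{if $\|x\|\le R$, then $w^\top x+b$ varies by less than $2\rho$ on each grid box.}
\end{equation}
Apply Lemma~\ref{lem:cut} to a simplex containing the grid. Use the colored halfspaces $H_i^\pm$ and, as an additional color, $\lceil N/K\rceil$ copies of each grid hyperplane. Every resulting simplex $\Sigma$ that meets $\Omega$ lies in a single grid box and is crossed by fewer than $n:=N/K$ hyperplanes.

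We search each such $\Sigma$ separately, using only its interior points and its crossing halfspaces. Let $\dist_j(\theta,\theta')$ be the number of halfspaces of color $j$ that contain exactly one of $\theta$ and $\theta'$. A \emph{node} of depth $t$ consists of a point $\theta^\circ$ and scales $D_1,\dots,D_5$. The root has depth $0$, an arbitrary interior point of $\Sigma\cap\Omega$, and $D_j=n$ for all $j$. Color $j$ is \emph{active} if $D_j\ge B^4$. Put $r_j=\lfloor\sqrt{D_j}/B\rfloor$ for active colors and $r_j=0$ for the others. A node is processed in three steps.
\begin{enumerate}
\item \emph{Thinning.} Keep each halfspace of an active color $j$ independently with probability $\ell^2/r_j$, and keep all halfspaces of inactive colors. Abandon the node if more than $n_j:=nB^2/\sqrt{D_j}$ halfspaces of some color $j$ are kept.
\item \emph{Candidates.} Apply Lemma~\ref{lem:shallow} to the kept halfspaces with $k_j=\lfloor B^3\sqrt{D_j}\rfloor$. For each listed pattern, find a point $\theta\in\Omega$ in its open cell, if there is one, and compute $c(\theta)$. Call $\theta$ a \emph{candidate} if $\dist_j(\theta,\theta^\circ)\le2\cdot3^tD_j$ for all $j$.
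\item \emph{Branching.} If some color is active, scan the candidates in decreasing $\succ$-order of $c(\theta)+r$. Select a candidate unless it is within distance $D_j/B$ of an already selected one in some active color $j$. Stop after $M:=\lceil N^{\xi^2}\rceil$ selections. For each selected $\theta$ and each active $j$, create a child with point $\theta$, in which $D_j$ is replaced by $D_j/B$ and the other scales are unchanged.
\end{enumerate}
The output is the point with the best count vector among the roots, the candidates and the feasible point $(0,3\rho/2)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $N$ is large. The output is feasible by Proposition~\ref{prop:count}.

\emph{Running time.} Each child divides one scale by $B$, so the depth is at most $5/\xi$. Each simplex thus has $O((5M)^{5/\xi})=N^{O(\xi)}$ nodes. Since $n_j(k_j+1)\le2nB^5$, a node lists $N^{O(\xi)}n^{m/2}$ patterns, and it spends time $N^{O(\xi)}n$ on each. The total is
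\[
N^{O(\xi)}K^{d+1}(N/K)^{(d+3)/2}=N^{2+O(\xi)}(NK)^{(d-1)/2}.
\]
As $K\le N$, this also bounds the time $N^{1+O(\xi)}K^d$ for the partition. Choose $\xi$ small in terms of $\delta$.

\emph{An optimal point.} Let $c^\star$ be the $\succ$-largest count vector attained on $\Omega$. The halfspaces are open, so no count decreases under a small perturbation. Hence $c^\star$ is attained on a nonempty open set. Choose $\theta^\star$ in this set, in the interior of a simplex $\Sigma$ and on none of the hyperplanes. If $K=N$, then $c$ is constant in the interior of $\Sigma$ and the root is optimal. Assume from now on that $K<N$.

\emph{Near-optimal points.} We claim that the following holds except with negligible probability.
\begin{itemize}
\item[($*$)] For every grid box $G$ and every vector of scales with an active color, the set $\{\theta\in G\cap\Omega:c(\theta)+r\succeq c^\star\}$ is a union of fewer than $M$ sets, each of $\dist_j$-diameter at most $D_j/B$ for some active $j$.
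\end{itemize}
Draw a pool of $2N$ independent samples from $\PP^\star$ and condition on it. Let $\omega$ be a uniformly random subset of the pool. The event $|\omega|=N$ has probability at least $1/(2N+1)$ for every pool, and given this event $\omega$ can serve as the training sample. It therefore suffices to find an exceptional event of negligible probability for the unconditioned $\omega$.

Fix one of the at most $2N$ possible values of $R$, and drop the pool points of larger norm. This determines the grid. Fix a box $G$ and a vector of scales. By \eqref{eq:grid}, each pool point has at most one halfspace whose indicator is not constant on $G$. Let $\Gamma_j$ consist of the pool points that have such a halfspace of color $j$. These sets are disjoint. Let $S_j(\theta)$ consist of the points of $\Gamma_j$ for which that halfspace contains $\theta$. Let $\mc F$ contain one representative of each of the $O(N^m)$ patterns $(S_j(\theta))_j$ on $G\cap\Omega$.

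On $G$ we have $c(\theta)=c^0+z(\theta)$, where $c^0$ does not depend on $\theta$. For fixed values of $c^0$, $c^\star$, $N_0$ and $N_1$, apply Theorem~\ref{thm:cover} to the active colors and to
\[
\mc U=\{z:c^0+z\succ c^\star\},
\]
with $E_j=D_j/B$, $\zeta=\xi^2$, and $2r$ in place of $r$. Its hypothesis holds because $B\le2r_j\le2\sqrt{E_j/B}$. There are polynomially many choices of all the fixed quantities, so we may take a union bound over them. For their actual values, no $z(\theta)$ lies in $\mc U$, and $c(\theta)+r\succeq c^\star$ implies $z(\theta)+2r\in\mc U$. Distances in the sample are at most distances in the pool. This proves $(*)$.

\emph{Correctness.} Say that a node of $\Sigma$ is \emph{good} if $\dist_j(\theta^\circ,\theta^\star)\le3^tD_j$ for all $j$. The root is good. Consider a good node, and recall that $3^t=O(1)$. Except with negligible probability, its thinning step has three properties.
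\begin{itemize}
\item[(a)] The node is not abandoned.
\item[(b)] The cell of $\theta^\star$ is shallow.
\item[(c)] Every point $\theta$ of that cell has $\dist_j(\theta,\theta^\star)\le r_j$ for all $j$.
\end{itemize}
For inactive colors these requirements hold surely, since $\sqrt{D_j}<B^2$ and everything is kept. For active colors, (a) and (b) follow from Chernoff bounds, since the sampling rate is at most $2\ell^2B/\sqrt{D_j}$. For (c), each of the $O(N^m)$ patterns at distance more than $r_j$ from $\theta^\star$ agrees with $\theta^\star$ on all kept halfspaces with probability at most $e^{-\ell^2}$.

Step 2 therefore finds a candidate $\tilde\theta$ with $\dist_j(\tilde\theta,\theta^\star)\le r_j$ for all $j$. If no color is active, then $c(\tilde\theta)=c^\star$ and we are done. Otherwise $c(\tilde\theta)+r\ge c^\star$, so $\tilde\theta$ and all candidates before it in the scan lie in the set described in $(*)$. At most one candidate is selected from each covering set, so the scan reaches $\tilde\theta$. Hence some selected $\theta$, possibly $\tilde\theta$ itself, has $\dist_j(\theta,\tilde\theta)\le D_j/B$ for an active $j$. It satisfies
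\[
\dist_j(\theta,\theta^\star)\le D_j/B+r_j\le2D_j/B,\qquad \dist_i(\theta,\theta^\star)\le2\cdot3^tD_i+3^tD_i\quad(i\ne j).
\]
The child created from $\theta$ and $j$ is thus good. After a bounded number of steps we reach a good node without active colors, and Proposition~\ref{prop:count} shows that the output is optimal.
\end{proof}

\section{Covering the Near-Optimal Classifiers}\label{sec:cover}

This section proves Theorem~\ref{thm:cover}. We first treat one color. The idea is to alter $\omega$ slightly so that a chosen near-optimal index becomes optimal. This requires a small set of coordinates that distinguishes the index from all distant competitors. Such a set need not exist, but it does after the family is split into logarithmically many layers. The next lemma is a robust, layered variant of the halving argument for teaching sets \cite{DFSZ,GK}.

\begin{lemma}[Distinguishing sets]\label{lem:teach}
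Let $(S(\theta))_{\theta\in\mc F}$ be a finite family of subsets of a finite set $\Gamma$, and let $\Lambda$ be a positive integer. There are sets $T(\theta)\subseteq\Gamma$ of size at most $30\Lambda\ln|\mc F|$ and a partition of $\mc F$ into at most $1+\log_2|\mc F|$ layers such that, for $\theta,\theta'$ in the same layer,
\[
|S(\theta)\triangle S(\theta')|\ge4\Lambda\quad\Longrightarrow\quad|T(\theta)\cap(S(\theta)\triangle S(\theta'))|\ge\Lambda .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:teach}]
Put $d_T(\theta,\theta')=|T\cap(S(\theta)\triangle S(\theta'))|/\Lambda$ and define
\[
Z_T(\theta)=\sum_{\vartheta\in\mc F}e^{-d_T(\theta,\vartheta)},\qquad \Phi(\theta)=\min_{T\subseteq\Gamma}e^{|T|/(30\Lambda)}Z_T(\theta).
\]
Let $T(\theta)$ be a minimizer. We have $Z_T\ge1$ and $1\le\Phi\le|\mc F|$, which gives the size bound. Define the layers by the value of $\lfloor\log_2\Phi\rfloor$.

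Suppose that $\theta,\theta'$ violate the implication, and write $T=T(\theta)$. Choose $U\subseteq(S(\theta)\triangle S(\theta'))\setminus T$ with $|U|=3\Lambda$. Every $\vartheta$ has $d_U(\theta,\vartheta)+d_U(\theta',\vartheta)=3$, so by convexity $e^{-d_U(\theta,\vartheta)}+e^{-d_U(\theta',\vartheta)}\le1+e^{-3}$. Also $d_T(\theta',\vartheta)\ge d_T(\theta,\vartheta)-1$. Summing over $\vartheta$ gives
\[
Z_{T\cup U}(\theta)+e^{-1}Z_{T\cup U}(\theta')\le(1+e^{-3})Z_T(\theta).
\]
Minimality of $T$ gives $Z_{T\cup U}(\theta)\ge e^{-0.1}Z_T(\theta)$. Using $T\cup U$ in the definition of $\Phi(\theta')$, we obtain
\[
\Phi(\theta')\le e^{1.1}\big(1+e^{-3}-e^{-0.1}\big)\Phi(\theta)<\tfrac12\Phi(\theta).
\]
Thus $\theta$ and $\theta'$ lie in different layers.
\end{proof}

\begin{lemma}[One color]\label{lem:one}
Fix $C_0,\zeta>0$. In the setting of Lemma~\ref{lem:teach}, let $|\mc F|\le N^{C_0}$, and let $\mc F$ be partitioned into clusters such that $|S(\theta)\triangle S(\theta')|\ge4\Lambda$ for members of different clusters. Let $\omega$ be a uniformly random subset of $\Gamma$, and put $f(\theta)=|\omega\cap S(\theta)|-\varphi(\theta)$ for a fixed real function $\varphi$. Let $\nu_r(\omega)$ be the number of clusters containing some $\theta$ with $f(\theta)\ge\max f-r$. If $N^\zeta\le r\le N^{-\zeta}\sqrt\Lambda$, then $\Pr(\nu_r\ge N^\zeta)$ is negligible, uniformly in the family and in $\varphi$.
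\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
An index within $r$ of the overall maximum is within $r$ of the maximum of its layer. We may therefore assume that $\mc F$ is a single layer of Lemma~\ref{lem:teach}, with $|T(\theta)|=O(\Lambda\ell)$, and bound $\Pr(\nu_r\ge L)$ for $L=N^{\zeta/2}$. Break ties in $f$ by a fixed order. Call the best member of a cluster its \emph{leader}, and the best member of $\mc F$ the \emph{winner}.

Fix $\theta$, and put $T=T(\theta)$ and $s=8r/\Lambda$. Form $\omega'$ from $\omega$ by resetting each element of $T$ independently with probability $s$. A reset element belongs to $\omega'$ exactly when it belongs to $S(\theta)$. Under the joint law, the elements of $T$ change independently with probability $s/2$. For each $\theta'$, the difference $f(\theta)-f(\theta')$ increases by the number of changed elements in $S(\theta)\triangle S(\theta')$.

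If $\theta'$ is in another cluster, this number has mean at least $4r$. The total number of changes has mean $O(r\ell)$. By Chernoff bounds, except with negligible probability, the former exceeds $r$ for all such $\theta'$ and the latter is at most $r\ell^2/2$. In that case $\nu_{r\ell^2}(\omega')\ge\nu_r(\omega)$. Moreover, if $\theta$ is a leader within $r$ of the maximum under $\omega$, then it is the winner under $\omega'$.

Next we compare the laws. If $\omega'$ agrees with $S(\theta)$ on $a$ elements of $T$, its likelihood ratio with respect to the uniform law is $(1+s)^a(1-s)^{|T|-a}\le e^{s(2a-|T|)}$. By Hoeffding's inequality, $2a-|T|\le s|T|+\ell\sqrt{|T|}$ except with probability $e^{-\ell^2/2}$. Since $s^2|T|=O(\ell r^2/\Lambda)=O(\ell N^{-2\zeta})$, the ratio is then at most $2$. Consequently, up to a negligible additive term,
\[
\Pr(\theta\text{ is a leader within $r$ of the maximum},\ \nu_r\ge L)\le2\Pr(\theta\text{ is the winner},\ \nu_{r\ell^2}\ge L).
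\]
There is exactly one winner. Summing over $\theta$ therefore gives, again up to a negligible term,
\[
L\Pr(\nu_r\ge L)\le2\Pr(\nu_{r\ell^2}\ge L).
\]
For every constant $q$ we may iterate this inequality $q$ times, because $r\ell^{2q}\le N^{-\zeta/2}\sqrt\Lambda$ for large $N$. Hence $\Pr(\nu_r\ge L)$ is at most $(2/L)^q$ plus a negligible term.
\end{proof}

Clusters are supplied by the ball-growing decomposition of Linial and Saks \cite{LS}, whose proof is recalled in Appendix~\ref{app:aux}.

\begin{lemma}[Clustering]\label{lem:cluster}
Let $\sigma>0$. A finite pseudometric space $\mc F$ splits into at most $1+\log_2|\mc F|$ parts, each of which is a union of clusters of diameter at most $2\sigma\log_2|\mc F|$ at mutual distances greater than $\sigma$.
\end{lemma}

We now add the tolerances $r_j$ one color at a time. The clusters found for earlier colors depend on $\omega$, so we cannot simply delete them and apply Lemma~\ref{lem:one}. Instead we delete clusters at random.

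\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Assume that $\mc J=\{1,\dots,k'\}$. For $j\in\mc J$, apply Lemma~\ref{lem:cluster} to the distance of color $j$, with $\sigma=4\Lambda_j$ and $\Lambda_j=\lfloor E_j/\ell^2\rfloor$. The clusters have diameter at most $E_j$, and $r_j\le N^{-\zeta/2}\sqrt{\Lambda_j}$. Intersecting the parts of the different colors splits $\mc F$ into $O(\ell^k)$ subfamilies. It suffices to treat one of them, which we again call $\mc F$, and to find a cover by $N^{\zeta/2}$ clusters. Each $\theta$ now lies in one cluster of each color in $\mc J$.

For $0\le i\le k'$, let
\[
\mc Z_i=\{\theta\in\mc F:z(\theta)+r_1e_1+\dots+r_ie_i\in\mc U\},
\]
and let $\tau_i$ be the least number of clusters, of any colors, that cover $\mc Z_i$. Put $\zeta'=\zeta/(2(k+2)^k)$, $M_0=N^{\zeta'}$ and $M_i=M_{i-1}^{k+2}$. The premise of the theorem says that $\tau_0=0$, and we have $M_{k'}\le N^{\zeta/2}$. It is thus enough to show that each event $\mc E_i=\{\tau_{i-1}\le M_{i-1},\ \tau_i>M_i\}$ has negligible probability.

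Mark every cluster with probability $p=1/(4M_{i-1})$, independently of the other clusters and of $\omega$. Let $\mc F'$ consist of the indices all of whose clusters are marked. Let $\mc E'$ be the event that $\mc F'\cap\mc Z_{i-1}=\emptyset$ and that $\mc F'\cap\mc Z_i$ meets at least $N^{\zeta'}$ clusters of color $i$.

Fix $\omega\in\mc E_i$. With probability at least $3/4$, no cluster in a smallest cover of $\mc Z_{i-1}$ is marked. Take a maximal subset of $\mc Z_i$ in which no two members share a cluster. Its clusters cover $\mc Z_i$, so it has more than $M_i/k$ members. They fall in $\mc F'$ independently, and the expected number that do so is at least $p^kM_i/k\ge N^{2\zeta'}/(k4^k)$. By Chebyshev's inequality, at least $N^{\zeta'}$ of them do so with probability at least $3/4$. Hence $\Pr(\mc E_i)\le2\Pr(\mc E')$.

Finally, condition on the marks and on $\omega\setminus\Gamma_i$. Since $\mc U$ is upward closed, there are thresholds $\varphi(\theta)\in\Z\cup\{\pm\infty\}$, now fixed, such that $f=z_i-\varphi$ satisfies
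\[
\theta\in\mc Z_{i-1}\iff f(\theta)\ge0,\qquad\theta\in\mc Z_i\iff f(\theta)\ge-r_i .
\]
If some member of $\mc F'$ has threshold $-\infty$, then $\mc E'$ is impossible. Members with threshold $+\infty$ can be discarded. On $\mc E'$ the maximum of $f$ over $\mc F'$ is negative, so at least $N^{\zeta'}$ clusters of color $i$ come within $r_i$ of it. The set $\omega\cap\Gamma_i$ is still uniform, and Lemma~\ref{lem:one} with parameter $\zeta'$ shows that this has negligible probability.
\end{proof}

\section{Training with General Ground Metric and Criteria}\label{sec:general}

Section 5 of \cite{WNH} uses the ground metric $\|x-x'\|+\kappa_{\mc A}|a-a'|+\kappa_{\mc Y}|y-y'|$. Its ambiguity set $\mc B_\gamma(\hat\PP)$ moves the mass of each sample by at most $\rho$ in this metric, preserves the marginal of $(A,Y)$, and changes $(A,Y)$ for at most a fraction $\gamma$ of the total mass. Let $g_0,\dots,g_L$ be fixed real functions of the joint law of $(\mc C(X),A,Y)$, and consider
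\begin{equation}\label{eq:general}
\min_{w,b}\ \sup_{\QQ\in\mc B_\gamma(\hat\PP)}g_0\qquad\mathrm{s.t.}\qquad\sup_{\QQ\in\mc B_\gamma(\hat\PP)}g_l\le\eta_l\quad\forall l\in[L].
\end{equation}
This covers equal opportunity, equalized odds and demographic parity. No convexity or monotonicity of the $g_l$ is assumed.

Mass moved from $(a,y)$ to $(a',y')$ has the residual radius $\rho-\kappa_{\mc A}|a-a'|-\kappa_{\mc Y}|y-y'|$. We assume that none of these numbers is zero. Let $\mc R$ be the set of the positive ones, and let $2\varrho$ be the smallest gap between distinct elements of $\mc R\cup-\mc R$. For each class $(a,y)$, each $\rho'\in\mc R$ and each sign, count the samples of that class with $\pm(w^\top\hat x_i+b)>\rho'$. There are at most $32$ such counts.

Let $J(c)$ be the worst-case objective, or $\infty$ if a constraint can be violated, against the following adversary. It reassigns classes as in $\mc B_\gamma(\hat\PP)$. It may give the reassigned mass of sample $i$ either prediction, unless $|w^\top\hat x_i+b|$ exceeds the residual radius, in which case the prediction is the sign of the score. This value depends only on the counts and the class sizes. We assume that it can be evaluated in polynomial time. For the error rate and the three criteria above, this is linear programming.

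\begin{theorem}[General training]\label{thm:general}
Under these assumptions, let $K=\min\{N,\lceil1+(R+\rho)/\varrho\rceil\}$. For independent samples from any distribution, one can solve \eqref{eq:general}, or report that no feasible classifier has a finite objective, with negligible failure probability in time
\[
O\big(N^{2+\delta}(NK)^{(d-1)/2}\big)+N^{O(1)},
\]
where the last exponent is independent of $d$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
If $\|w\|_*\le1$, the adversary defining $J$ has every option of the true adversary. Conversely, the shift, rescaling and clipping in the proof of Proposition~\ref{prop:count} map any classifier to a point of $\Omega$ at which the adversary defining $J$ has exactly the options of the original true adversary. So it suffices to minimize $J(c(\cdot))$ on $\Omega$.

Call a count vector \emph{consistent} if it arises from some assignment of real scores to the samples. Let $c\le c'$ be consistent, and match the samples of each class in the order of their scores. Every prediction forced under $c$ is then forced, with the same value, under $c'$. Thus $J(c')\le J(c)$. Extend $J$ to $\Z^k$, where $k\le32$ is the number of counts, by taking its minimum over all consistent vectors below the argument, with $\min\emptyset=\infty$. The extension is nonincreasing, is determined by its values on $\{0,\dots,N\}^k$, and can be tabulated in time $N^{O(1)}$.

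With the new $K$, the grid can be chosen so that each score varies by less than $2\varrho$ on each box. Each sample then again has at most one halfspace that is not constant on a box. The algorithm and proof of Section~\ref{sec:alg} now apply with $k$ colors in place of five.
\end{proof}

\section{Optimality of the Exponent}\label{sec:lower}

The randomized Strong Exponential Time Hypothesis (SETH) \cite{IP} states that for every $\delta>0$ there is a $k$ for which $k$-SAT on $v$ variables has no bounded-error algorithm with running time $O(2^{(1-\delta)v})$. For $K=O(N^\alpha)$, the exponent in Theorem~\ref{thm:main} is $(1+\alpha)d/2+O(1)$. The next theorem shows that its leading term cannot be improved.

\begin{theorem}[Lower bound]\label{thm:lower}
Assume randomized SETH. Let $\delta\in(0,1)$ and $\alpha\in[0,1]$, and use the $1$-norm on features. For every sufficiently large $d$ there is a constant $C$ such that no algorithm with running time $O(N^{(1-\delta)(1+\alpha)d/2})$ solves \eqref{eq:dro} with probability at least $2/3$ on $N$ independent samples, for all distributions and all $\rho,\eta$ with $R/\rho\le CN^\alpha$. This holds even if all inputs are rational numbers with $O(\log N)$ bits.
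\end{theorem}

The reduction starts from the following \emph{sum problem} with parameters $D$ and $n$. For each nonempty $T\subseteq[D]$ we are given a set $\mc S_T\subseteq\{0,\dots,Dn\}$, with $\mc S_T\subseteq\{0,\dots,n-1\}$ if $|T|=1$. We must decide whether some $u\in\Z^D$ has $\sum_{i\in T}u_i\in\mc S_T$ for all $T$.

\begin{lemma}[Hardness of the sum problem]\label{lem:sum}
Assume randomized SETH. For every $\delta\in(0,1)$ and every sufficiently large fixed $D$, the sum problem has no bounded-error algorithm with running time $O(n^{(1-\delta)D})$.
\end{lemma}

The lemma is proved in Appendix~\ref{app:sum}. To use it, note that $V_0+V_1$ in \eqref{eq:V} is the sum, over the two groups, of the fraction of positive samples in the \emph{band} $|w^\top x+b|\le\rho$. When the band has probability $O(\rho)$, its sampling error is only about $\sqrt{\rho/N}$. It can therefore encode tables with about $\sqrt{N/\rho}$ entries.

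\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $D=d-2$ and take an instance of the sum problem with parameter $n_0$. Let $L'=\lceil n_0^{(1-\alpha)/(1+\alpha)}\rceil$, $L=DL'$ and $n=3Dn_0$. Encode $u'+L'u''$, where $0\le u'<L'$, as $u'+2Lu''$. A sum of at most $D$ codes has remainder less than $L$ modulo $2L$, and it determines the original sum. Allowing only valid codes in the singleton sets, we obtain an equivalent instance with parameter $n$ in which all members of all sets have such a remainder. Put $\mc S_\emptyset=\{0\}$. Then
\begin{equation}\label{eq:gap}
s\in\mc S_T\quad\Longrightarrow\quad s-L\notin\mc S_T .
\end{equation}

\emph{The instance.} Define
\[
h=\frac1{2Dn},\qquad\mu=\frac h{4D},\qquad\rho=\frac{hL}2=\frac{L'}{4n}\le\frac1{12},\qquad g=\frac{\mu}{48\cdot2^D},\qquad2\eta=\frac{4\rho-\mu}{24}+g,
\]
and for $T\subseteq[D]$ let
\[
x_T=\frac1D\sum_{i\in T}e_i,\qquad\psi_T(t)=-\sum_{s\in\mc S_T}\max\{0,\ \mu-|t-\rho-hs|\}.
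\]
The summands of $\psi_T$ have disjoint supports, so $-\mu\le\psi_T\le0$ and $(1+\psi_T')/6$ is a probability density on $[-3,3]$. Let $A$ and $Y$ be independent and uniform. If $Y=-1$, set $X=-2\rho e_d$. If $Y=1$, set $X=2\rho e_d$ with probability $3/4$, and otherwise proceed as follows.
\begin{itemize}
\item If $A=0$, set $X=x_T-te_d$, where $T\subseteq[D]$ is uniform and $t$ has density $(1+\psi_T')/6$.
\item If $A=1$, set $X=e_{d-1}-te_d$, where $t$ is uniform on $[-3,3]$.
\end{itemize}
Draw $N=\lceil\rho n^2\log^2n\rceil=\Theta(n^{2/(1+\alpha)}\log^2n)$ samples. Then $R\le4$ and $R/\rho=O(N^\alpha)$.

We use the relative Vapnik--Chervonenkis inequality \cite[Section 5.1]{BBL}. For a class of bounded VC dimension, it says that with probability $1-o(1)$, every set of probability $p$ has empirical frequency $p+O(\sqrt{p\log N/N}+\log N/N)$. Within each group, all $t$-intervals of length $2\rho$ on the above segments therefore have sampling error $o(1/n)$, which is $o(g)$. Rounding $t$ to a multiple of $N^{-3}$ preserves this estimate, and with probability $1-o(1)$ it leaves the sampled values of $t$ distinct. After rounding, the inputs have $O(\log N)$ bits. We claim that, with probability $1-o(1)$, the optimal value of \eqref{eq:dro} is below $1/4$ exactly when the sum problem has a solution.

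\emph{Soundness.} Suppose that the optimal value is below $1/4$. By Proposition~\ref{prop:count}, some $\theta\in\Omega$ satisfies \eqref{eq:V} and has $J(c(\theta))<N/4$. The two atoms have masses $1/2$ and $3/8$, so $2\rho w_d+b>\rho$ and $-2\rho w_d+b<-\rho$. Thus $1/2<w_d\le1$ and $|b|<\rho$.

Put $\sigma_T=(w^\top x_T+b)/w_d$. On segment $T$, the band contains the interval $[\sigma_T-\rho,\sigma_T+\rho]\subseteq[-3,3]$. It likewise contains an interval of length $2\rho$ on the segment of group $1$. Hence
\begin{equation}\label{eq:band}
V_0+V_1\ge\frac1{24}\Big(4\rho+2^{-D}\sum_{T\subseteq[D]}\big(\psi_T(\sigma_T+\rho)-\psi_T(\sigma_T-\rho)\big)\Big)-o(g).
\end{equation}
If $\psi_T(\sigma_T+\rho)=0$ for some $T$, the right side is at least $2\eta+g-o(g)$, contrary to \eqref{eq:V}. So every $T$ has some $s_T\in\mc S_T$ with $|\sigma_T-hs_T|<\mu$. For nonempty $T$ we have $\sigma_T=\sum_{i\in T}\sigma_{\{i\}}-(|T|-1)\sigma_\emptyset$, and $s_\emptyset=0$. It follows that $|s_T-\sum_{i\in T}s_{\{i\}}|<2D\mu/h<1$. The integers $u_i=s_{\{i\}}$ therefore solve the sum problem.

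\emph{Completeness.} Given a solution $u$, take $w_i=Dhu_i$ for $i\le D$, $w_d=1$ and $b=0$, and let $w_{d-1}$ range over $[-1,1]$. Then $\|w\|_\infty=1$ and $\sigma_T=h\sum_{i\in T}u_i\in[0,1/2]$. The atoms lie outside the band, and \eqref{eq:band} holds with equality up to $o(g)$. By \eqref{eq:gap}, this gives $V_0+V_1=2\eta-g+o(g)$, uniformly in $w_{d-1}$. Moreover,
\[
V_0-V_1=\frac{c_1^+-c_1^-}{N_1}-\frac{c_0^+-c_0^-}{N_0}=\frac1{12}\Big(w_{d-1}-2^{-D}\sum_T\sigma_T\Big)+o(1).
\]
This difference changes sign as $w_{d-1}$ runs through $[-1,1]$, and its jumps are at most $2/N_1=o(g)$. For some $w_{d-1}$, both $V_0$ and $V_1$ are thus at most $\eta$. Only samples on the segments can be misclassified, so the objective is at most $1/8+o(1)$. This proves the claim.

An algorithm as in the theorem would now solve the sum problem in time $n_0^{\max\{2,(1-\delta)(D+2)\}+o(1)}$, including the sampling. For large $D$ this contradicts Lemma~\ref{lem:sum} with $\delta/2$ in place of $\delta$.
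\end{proof}

\section{Concluding Remarks}

On independent samples, the Wasserstein robust fair classification problem can be solved exactly in time $(NK)^{d/2}N^{O(1)}$, and under SETH the leading term of this exponent is optimal. A larger radius thus makes exact training cheaper.

The results concern fixed dimension. The constants are large, and we have not run numerical experiments. The algorithm always certifies feasibility, but optimality holds only with high probability. The additive constant in the exponent remains open, as does the case $\rho=0$, for which we obtain no improvement over enumeration.

\appendix

\section{Auxiliary Results and Proofs}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
We use Clarkson's construction \cite{Cl}. In each current simplex, draw $B\ell^2$ hyperplanes uniformly from its crossing list and triangulate their arrangement inside the simplex. This gives $O((B\ell^2)^m)$ pieces, none of which is crossed by a drawn hyperplane. The sets of hyperplanes that cross a simplex form a class of bounded VC dimension. By the $\eps$-net theorem \cite{HW}, each piece is therefore crossed by at most a fraction $1/B$ of the list, except with negligible probability. Compute the lists and counts of the pieces from those of the parent, and stop with failure if a list is too long.

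After $\log_BK+O(1)$ rounds, a bounded number, all lists are shorter than $N/K$. Round $i$ starts with at most $N^{O(\xi)}B^{mi}$ simplices whose lists have length $O(N/B^i)$. Summing over the rounds gives the stated bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shallow}]
We combine Seidel's splitting argument \cite{Se} with Clarkson--Shor sampling \cite{CS}, using a separate rate for each color. Add the facets of $\Sigma$ as a color $0$ with $n_0=m+1$ and $k_0=0$. Shrink every halfspace infinitesimally, and then perturb the hyperplanes to general position by a still smaller amount. This can be done symbolically \cite{EM}. It preserves the pattern of $\theta^\circ$ and the patterns of all cells, and it leaves $\theta^\circ$ on no hyperplane.

Orient each hyperplane toward $\theta^\circ$, and regard it as a constraint. Call a vertex \emph{shallow} if it violates at most $k_j$ constraints of color $j$ for every $j$. All vertices of shallow cells are shallow. Fix a generic linear function $\phi$. At each vertex $v$, write its gradient as a combination of the $m$ inward normals. Let $\mc B^+$ and $\mc B^-$ be the constraints with positive and negative coefficients. Then $v$ is the unique minimizer of $\phi$ subject to $\mc B^+$ on the flat where all constraints of $\mc B^-$ are tight.

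Fix the numbers $\beta_j^\pm$ of constraints of color $j$ in $\mc B^\pm$. There are at most $\prod_jn_j^{\beta_j^-}$ choices of $\mc B^-$. For one such choice, sample every other constraint of color $j$ independently with probability $1/(k_j+1)$. Suppose that all of $\mc B^+$ is sampled and that no constraint violated by $v$ is sampled. Then $v$ is the unique minimizer of $\phi$ on the flat subject to the sample. These events are disjoint for different $v$. For shallow $v$, each has probability at least a constant times $\prod_j(k_j+1)^{-\beta_j^+}$. The number of shallow vertices of this type is therefore
\[
O\Big(\prod_jn_j^{\beta_j^-}(k_j+1)^{\beta_j^+}\Big).
\]
Replacing $\phi$ by $-\phi$ gives the same bound with $\beta^+$ and $\beta^-$ exchanged. The geometric mean of the two bounds is $O(W^{m/2})$, and there are $O(1)$ types.

A segment from $\theta^\circ$ to a generic point of a shallow cell passes through shallow cells only, and consecutive cells share a facet. The graph of a polytope is connected. Hence a search along the edges of the arrangement, started at a vertex of the cell of $\theta^\circ$ and confined to shallow vertices, reaches a vertex of every shallow cell. Finding and testing the neighbors of a vertex takes time $O(n)$. List the $2^m$ incident patterns at each visited vertex.
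\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
Among the remaining points, grow a ball around one point in steps of $\sigma$, starting from radius $0$. Stop when the next step would not more than double its size. The radius is then at most $\sigma\log_2|\mc F|$. Make the ball a cluster, set aside the surrounding shell of width $\sigma$, and continue with the other points. The clusters obtained form one part and contain at least half of the points. Repeat with the points set aside.
\end{proof}

\section{Hardness of the Sum Problem}\label{app:sum}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Choose $k$ such that $k$-SAT has no bounded-error algorithm with running time $O(2^{(1-\delta/4)v})$. The sparsification lemma \cite{IP,IPZ} writes a $k$-CNF formula, in time $2^{\delta v/8}v^{O(1)}$, as a disjunction of at most $2^{\delta v/8}$ such formulas in which each variable occurs a bounded number of times. Consider one of them. Each variable shares a clause with at most $\Delta$ others, where $\Delta$ depends only on $k$ and $\delta$. List these neighbors, and pad the list to length $\Delta$ with private dummy symbols.

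Let $P=\lfloor D^{1/\Delta}\rfloor$, and identify $[P]^\Delta$ with a subset of $[D]$. Give every variable and dummy symbol $x$ an independent uniform position $p(x)\in[P]$. The \emph{block} $i(x)\in[P]^\Delta$ of a variable is the list of positions of its neighbors. Call $x$ \emph{exceptional} if $p(x)$ occurs in $i(x)$. Declare further variables exceptional until each pair $(i,p)$ holds at most $F=\lceil v/P^{\Delta+1}\rceil$ nonexceptional variables.

The initial load of each pair has mean $v/P^{\Delta+1}$. It has variance $O(v)$, since each variable's pair is independent of all but boundedly many others. The expected number of exceptional variables is thus at most $\Delta v/P+O(\sqrt v)$. Repeat the random choice until there are at most $2\Delta v/P$ of them, and then try all their truth assignments.

Write $u_i$ with $P$ digits in base $Q=2^FD$. Digit $p$ encodes the values of the nonexceptional variables with pair $(i,p)$ as an integer below $2^F$, and it is zero if there are none. Adding at most $D$ such numbers produces no carries. We may take $n=Q^P=O(2^{v/P^\Delta})$.

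Consider a clause, and let $T$ be the set of blocks of its nonexceptional variables. If $x\ne x'$ are two of these variables, then $p(x)$ occurs in $i(x')$. Hence every variable with pair $(i(x'),p(x))$ is exceptional, so $i(x')\ne i(x)$ and digit $p(x)$ of $u_{i(x')}$ is zero. Digit $p(x)$ of $\sum_{i\in T}u_i$ therefore reveals the value of $x$, and the sum decides whether the clause is satisfied.

Let $\mc S_T$ consist of the sums that satisfy all clauses with block set $T$. For singletons, also require a valid encoding. Clauses with $T=\emptyset$ are checked directly. The resulting sum problem has a solution exactly when the assignment of the exceptional variables extends to a satisfying assignment.

Suppose that the sum problem could be solved in time $O(n^{(1-\delta)D})$. After reducing its error by repetition, we could decide $k$-SAT in time
\[
2^{\left(\delta/8+2\Delta/P+(1-\delta)D/P^\Delta\right)v}\,v^{O(1)}.
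\]
As $D\to\infty$ we have $P\to\infty$ and $D/P^\Delta\to1$. For large $D$ the time is $O(2^{(1-\delta/2)v})$, contrary to the choice of $k$.
\end{proof}

\end{document}
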